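# Slots Lost to Outliers: Aging and Collapse of Memory Lifetime in the Self-Assigning Modern Hopfield Network

Claude

*Autonomous unpublished manuscript*

## Abstract

The 1-winner modern Hopfield network (MHN) of Bhandarkar and McClelland stores each new pattern by overwriting the most similar of its $n$ memories. With uniformly random patterns, a memory lasts about $n$ steps. We ask what happens when some features are more frequent than others. We prove that the network gradually fills with atypical patterns, and we determine the exact exponent of a new memory's lifetime at every polynomial time. The exponent depends on one explicit index $\kappa$ of frequency imbalance. For $\kappa<1$, the typical lifetime falls from $n$ to $n^{1-\kappa+o(1)}$. For $\kappa>1$, it collapses to $n^{o(1)}$ after $n^{\kappa/(\kappa-1)}$ inputs. These results hold for binary patterns of fixed sparsity with as few as polylogarithmically many features. We also show that weakly separated categories share the network according to a symmetric matrix scaling, which approaches a square-root law as the categories become distinct.

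## 1 Introduction

A memory of fixed size must give something up whenever it learns. Bhandarkar and McClelland [1] proposed a simple policy for the modern Hopfield network [2]: the hidden unit that responds most strongly to a new pattern is reassigned to it. For uniformly random patterns, they derived a retention curve proportional to $(1-1/n)^{a-1}$ at age $a$. This *1-winner MHN* is their baseline for slot-based memory.

That curve relies on all memories being equally exposed to replacement. Yet the policy also selects, since patterns that are hard to match stay longer. What does the network come to hold when its inputs are not uniform, and how much room remains for ordinary experience? We consider two kinds of nonuniformity.

**1. Some features are more common than others.** A pattern that happens to contain many rare features overlaps less with later inputs. In Section 2 we show that such patterns take over almost every unit. Any fixed imbalance eventually costs a power of $n$ in typical lifetime, and a large enough imbalance costs the entire power.

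**2. Some categories are more common than others.** Frequent categories are written more often, but also erased more often. In Section 3 we find the resulting balance.

Several ingredients have precedents. Points that are rarely anyone's nearest neighbor are known as anti-hubs [3], and centering is a known remedy [4]. Unused units are a familiar problem in competitive learning [5], whose ergodicity at a fixed size and learning rate was studied in [6]. Replacement according to rank alone produces a threshold in the surviving population [7], and Bouchaud's trap model explains aging through rare, long-lived states [8]. To our knowledge, these works give no lifetime law for the present network. Unlike a trap, a memory here has no fixed escape rate, because its risk depends on all the other memories. Controlling this feedback is the main step of our proof.

## 2 Memory for Patterns with Unequal Feature Frequencies

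### 2.1 Model Design

We write $n$ for the number of hidden units and $d$ for the number of visible units. Let $p_1,\dots,p_d$ be frequencies bounded away from $0$ and $1$, with integer sum $k$. A *pattern* is a vector of independent Bernoulli$(p_j)$ bits, conditioned to have exactly $k$ ones. Equal frequencies give the unstructured patterns of [1].

The network initially holds $n$ independent patterns. At each step, a fresh pattern $x$ overwrites the stored pattern $w$ with the largest overlap $x\cdot w$, with ties broken uniformly. This is the learning rule of [1] with $k_h=f=\epsilon=1$. The *lifetime* of a pattern is the number of steps until it is overwritten. Until then, a full cue retrieves it exactly.

Put
$$v_j=p_j(1-p_j),\qquad \sigma^2=\sum_jv_j^2,\qquad \bar p=\frac{\sum_jv_jp_j}{\sum_jv_j},\qquad \kappa_n=\frac{\sum_jv_j(p_j-\bar p)^2}{\sigma^2}.$$
With $L=\sqrt{2\log n}$, the overlap decomposes as
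$$x\cdot w=x\cdot p+\sigma\big(\xi_w(x)-L\,y(w)\big),\qquad \xi_w(x)=\frac{(x-p)\cdot(w-p)}{\sigma},\quad y(w)=-\frac{p\cdot(w-p)}{\sigma L}.\tag{1}$$
The first term is common to all units, and $\xi_w(x)$ changes with each input. The *depth* $y(w)$ stays with the memory: deep patterns contain unusually many rare features and are hard to overwrite. The index $\kappa_n$ compares the variance of this lasting term with that of the changing term.

For example, take $d=1000$ and $k=100$, as in [1]. If 100 features have frequency $0.5$ and the rest share the remainder equally, then $\kappa_n\approx0.37$. Raising $0.5$ to $0.7$ gives $\kappa_n\approx1.01$.

### 2.2 Results

**Theorem 1.** *Let $n\to\infty$ with $d\ge(\log n)^{20}$ and $\kappa_n\to\kappa\in(0,\infty)$. Fix $\beta>1$ and define*
$$\beta_*=\frac{\max(1,\kappa)}{|1-\kappa|}\in(1,\infty],\qquad b=\min(\beta,\beta_*),\qquad y_b=\sqrt{\kappa(b-1)},\qquad \theta_b=\sqrt b-y_b .$$
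*Let $\mathcal T$ be the lifetime of the pattern presented at step $t=\lfloor n^\beta\rfloor$.*

1. *$\log\mathcal T/\log n\to\theta_b^2$ in probability.*
2. *If $\theta_b>0$ and $\theta_b^2<\alpha<\beta$, then $\mathbb P(\mathcal T>n^\alpha)=n^{-(\sqrt\alpha-\theta_b)^2/\kappa+o(1)}$.*
3. *For every $\delta>0$, with probability tending to one, all but $o(n)$ units hold patterns of depth at least $y_b-\delta$ at step $t$.*

**Aging.** The exponent $\theta_b^2$ starts at $1$ and strictly decreases until $\beta=\beta_*$. The network becomes worse at retaining typical patterns, although its inputs never change in distribution.

**A transition at $\kappa=1$.** For $\kappa<1$, the decline stops after $n^{1/(1-\kappa)}$ steps, at a lifetime of $n^{1-\kappa+o(1)}$. For $\kappa>1$, the lifetime is $n^{o(1)}$ from step $n^{\kappa/(\kappa-1)}$ through all polynomial times.

**Where the capacity goes.** A fresh pattern reaches depth $y_b$ with probability $n^{1-b+o(1)}$. By part 3, almost the whole network is devoted to a vanishing fraction of experience.

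**A remedy.** Suppose the winner is chosen by $(x-p)\cdot w$ instead. This removes the depth from (1). Proposition 3 below then gives each unit an overwrite probability of $(1+o(1))/n$, so $\mathcal T/n$ converges to a standard exponential variable. Subtracting the mean input thus restores the lifetime law of [1].

## 3 Memory for Patterns Drawn from Categories

Now let each pattern belong to one of finitely many categories, chosen with fixed probabilities $q_c>0$. Category $c$ generates patterns as above, with frequency vector $p^c=s\mathbf 1+e^c$. Here $s=k/d$ is bounded away from $0$ and $1$, and the entries of $e^c$ sum to zero and are $O(d^{-1/4})$. We work at the scale where category membership begins to affect the winner:
$$\frac{L\;e^c\cdot e^{c'}}{s(1-s)\sqrt d}\to G_{cc'}\in\mathbb R,\qquad K_{cc'}=\exp(G_{cc'}).$$
The similarities $G$ may, for example, be hierarchical.

**Theorem 2.** *Let $n\to\infty$ with $d\ge(\log n)^{20}$, $t/n\to\infty$ and $t\le n^{O(1)}$. The fraction of units holding category $c$ at step $t$ converges in probability to $m_c$, where $m$ is the unique probability vector with*
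$$m_c\,(Km)_c\propto q_c .$$

The network therefore computes a symmetric Sinkhorn scaling [9] of $K$. If $G=gI$ and $g\to\infty$, then $m_c\to\sqrt{q_c}/\sum_{c'}\sqrt{q_{c'}}$. In that limit, a category that is 100 times rarer receives only 10 times fewer units.

## 4 Discussion

In both settings, overwriting the best match favors unusual experiences. For weakly separated categories, the effect is a moderate redistribution. For unequal feature frequencies, ever more unusual patterns keep arriving, and the typical lifetime ceases to be proportional to the number of slots. A comparison with this baseline can therefore depend on how long it has been trained.

Our results are asymptotic, and corrections may be substantial at $n=100$. They do not cover the tree-generated patterns of [1], for which simulations at that size showed little dependence on similarity. They also leave open the effect of graded updates and multiple winners.

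# Supplementary Information (SI)

Write $\ell=\log n$. Let $\phi$ and $\Phi$ be the standard normal density and distribution function, and let $Q=1-\Phi$. A quantity is *negligible* if it is smaller than every negative power of $n$. An event holds *with overwhelming probability* (w.o.p.) if its complement has negligible probability. All times are at most $n^A$, where $A$ is an arbitrary constant, and all networks have at most $2n$ units. Constants $C$ do not depend on $n$.

## A Reduction to Gaussian Scores

Let $X$ have independent Bernoulli$(p_j)$ coordinates. Its law given $\sum_jX_j=m$ is stochastically increasing in $m$ [10, 11]. Hence a vector $X$ drawn from any mixture of these conditional laws can be coupled with a pattern so that they differ in exactly $|\sum_jX_j-k|$ coordinates.

Call a collection of patterns *regular* if, for all distinct members $w,w'$, the sums
$$\sum_jv_j(w_j-p_j),\qquad \sum_jv_j\big((w_j-p_j)^2-v_j\big),\qquad \sum_jv_j(w_j-p_j)(w'_j-p_j)$$
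are at most $\ell\sqrt d$ in absolute value. By Hoeffding's inequality and the coupling, polynomially many independent patterns are regular w.o.p. Thus all the network states below are regular w.o.p.

**Proposition 3.** *Let $w_1,\dots,w_N$ be regular, with $N\le2n$, and let $y_1,\dots,y_N$ be any real numbers. Let $P_i$ be the probability that $i$ wins under the scores $\xi_{w_i}(x)/L-y_i$, for a fresh pattern $x$. Let $\pi_i$ be the same probability under the scores $Z_i/L-y_i$, with independent standard normal $Z_i$. Then, uniformly and up to a negligible additive error,*
$$P_i=(1+o(1))\pi_i .$$
*If $\kappa_n\to\kappa>0$, then in the same sense $\mathbb P(y(x)\in I)=(1+o(1))\mathbb P(\sqrt{\kappa_n}Z_1/L\in I)$ for all intervals $I$ of length at least $\ell^{-5/4}$.*

*Proof.* We use a multiplicative version of the Lindeberg argument in [12]. Put $\xi_i=\xi_{w_i}(X)$ and $\xi_0=(\sum_jX_j-k)/(\sum_jv_j)^{1/2}$. These are linear forms in $X-p$ with coefficients $O(d^{-1/2})$. By regularity, their covariance matrix is entrywise within $C\ell/\sqrt d$ of the identity.

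Let $\Lambda=\ell^3$. Suppose $H>0$ is bounded and, for $m=1,2,3$, the absolute values of its $m$th partial derivatives sum to at most $C\Lambda^mH$. Replace the variables $X_j-p_j$ one at a time by centered Gaussians of the same variance. Changing one variable by $z$ changes $\log H$ by at most $C\Lambda|z|/\sqrt d$. Taylor's formula therefore shows that each replacement multiplies $\mathbb EH$ by $1+O(\Lambda^3d^{-3/2})$.

Next interpolate the Gaussian covariance linearly to the identity. By Gaussian integration by parts, the derivative of $\log\mathbb EH$ along this path is $O(\Lambda^2\ell/\sqrt d)$. Since $d\ge\ell^{20}$,
$$\mathbb EH(\xi)=(1+o(1))\,\mathbb EH(Z).\tag{S1}$$

Apply (S1) to $H=\operatorname{sech}(\Lambda\xi_0)S(\xi_1,\dots,\xi_N)$ and to $H=\operatorname{sech}(\Lambda\xi_0)$, and divide. This gives $\mathbb E'S(\xi)=(1+o(1))\mathbb ES(Z)$, where $\mathbb E'$ reweights $X$ by $\operatorname{sech}(\Lambda\xi_0)$. The normalizing constant is of order $1/\Lambda$, so $|\xi_0|\le\ell^{-3/2}$ w.o.p. under the new law. The coupling then provides a true pattern whose forms $\xi_i$ all differ from those of $X$ by $o(1/\ell)$, w.o.p.

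Take $S$ to be the $i$th softmax weight, at inverse temperature $\Lambda$, of the numbers $\xi_l-Ly_l\pm(2/\ell)\mathbf 1_{l=i}$. The derivative bounds hold. Moreover, $1-S$ is negligible when the $i$th number leads by $1/\ell$, and $S$ is negligible when it trails by $1/\ell$. Up to the stated errors, $P_i$ thus lies between the Gaussian winning probabilities with $Z_i$ shifted by $\pm3/\ell$. Such a shift changes the density by a factor $1+o(1)$ on $|Z_i|\le\ell^{2/3}$, and the remaining region has negligible probability.

For the last claim, use the single form $\xi_1=-(p-\bar p\mathbf 1)\cdot(X-p)/(\sigma\sqrt{\kappa_n})$. It has variance one, is uncorrelated with $\xi_0$, and equals $Ly/\sqrt{\kappa_n}$ on patterns. Take $S$ to be a product of logistic functions of slope $\Lambda$, one for each finite endpoint. The rescaled interval has length at least of order $\ell^{-3/4}$. Moving its endpoints by $3/\ell$ changes its Gaussian measure by a factor $1+o(1)$, up to a negligible error. ∎

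Conditioning on the winning Gaussian score gives
$$\pi_i=\int r(\vartheta+y_i)F(\vartheta)\,d\vartheta,\qquad r(z)=\frac{L\phi(Lz)}{\Phi(Lz)},\qquad F(\vartheta)=\prod_l\Phi\big(L(\vartheta+y_l)\big).\tag{S2}$$
Here $F$ is the distribution function of the winning score. Since $L/r(z)=\int_0^\infty e^{Lzt-t^2/2}dt$, the function $r$ is decreasing and log-concave, with range $(0,\infty)$. Also $r(z)\asymp Ln^{-z^2}$ for $z\ge0$, and $Q(Lz)\le r(z)$ for all $z$ when $n$ is large.

Split the integral at any $\theta$. The lower parts sum over $i$ to $F(\theta)$, and the upper part for unit $i$ is at most $Q(L(\theta+y_i))$. Conversely, unit $i$ wins whenever it alone exceeds $\theta$. Thus
$$F(\theta)\,Q(L(\theta+y_i))\le\pi_i\le F(\theta)+Q(L(\theta+y_i)).\tag{S3}$$
We say that a state has *floor* $\theta$ if $F(\theta)\le e^{-\ell^2}$.

## B Theoretical Analysis of Memory Lifetime

Let $M_t(y)$ count the stored patterns of depth at most $y$. For $\theta>0$, define
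$$f(y)=f_\theta(y)=(\theta+y)_+^2-\frac{y^2}{\kappa},\qquad a(y)=\frac{y}{\kappa(\theta+y)} .$$
For $y\ge0$, $a$ is increasing and $f'=2(\theta+y)(1-a)$.

If the winning score stayed at $\theta$, patterns of depth $y$ would arrive at rate $n^{-y^2/\kappa}$ and last $n^{(\theta+y)^2}$ steps. They would then occupy $n^{f(y)}$ units. However, rare drops in the winning score could erase the deep patterns. We rule this out by bounding weighted counts at every depth simultaneously. We first construct the weights, then prove lower and upper bounds, and finally deduce Theorem 1.

### B.1 Weighted Counts

For $0<c<1$ and $u>0$, set
$$g_c(u)=u\int_0^1e^{-u(1-t)}t^{-c}\,dt,\qquad \psi_c=1-g_c .$$

**Lemma 4.** *The following hold, uniformly for $c$ in compact subsets of $(0,1)$.*

1. *$ug_c'=cg_c+u\psi_c$.*
2. *$g_c\asymp\min(u,1)$, and $u|\psi_c|$, $|\partial_cg_c|$ and $|(u\partial_u)^2g_c|$ are $O(g_c)$.*
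3. *$\psi_c$ changes sign exactly once, from positive to negative.*
4. *For $0<a<1$, $\int_0^\infty\psi_cu^{a-1}du$ has the sign of $1-a-c$. For $a\ge1$, it equals $-\infty$.*

*Proof.* Differentiating $g_c=e^{-u}u^c\int_0^ue^tt^{-c}dt$ gives part 1. Expanding the defining integral gives $g_c=u/(1-c)+O(u^2)$ at zero and $g_c=1+c/u+O(u^{-2})$ at infinity. Part 2 follows from these expansions and part 1. For $\partial_cg_c$, we also use $\log(1/t)\le Ct^{-\delta}$ with small $\delta$.

At any zero of $\psi_c$ we have $g_c'=c/u>0$, which with the expansions proves part 3. For $a<1$, part 1 and integration by parts give $\int\psi_cu^{a-1}du=(1-a-c)\int g_cu^{a-2}du$. For $a\ge1$, use $\psi_c\sim-c/u$. ∎

Fix $\theta>0$ and $0<y_-<y_+$ with $f(y_+)\le1$. Choose a small $\eta>0$, and then a sufficiently small $\Delta>0$. Put $\lambda(y)=r(\theta+y)$. Define levels $y_+=z_0>z_1>\dots>z_J$ by $\lambda(z_j)=e^{j\Delta}\lambda(z_0)$, stopping at the last level that is at least $y_-$. There are $O(\ell)$ levels, with spacing $O(1/\ell)$.

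We treat two cases together, using the upper sign in $\pm$ and $\mp$ for the first.

- **Lower bound.** Take $c(y)=(1-a(y))_++\eta$ and $B_0=n^{f(y_+)-\eta}$.
- **Upper bound.** Assume $a(y_+)<1$. Take $c(y)=1-a(y)-\eta$ and $B_0=Cn$, with $C$ large.

For small $\eta$, the values $c_j=c(z_j)$ lie in a compact subset of $(0,1)$. Define the weighted counts and their barriers by
$$V_j=\sum_ig_{c_j}\big(\lambda(y_i)/\lambda(z_j)\big),\qquad B_j=e^{-(c_j\pm2\eta)\Delta}B_{j-1},$$
where $y_i$ are the stored depths. A Riemann sum gives
$$\log_n(B_0/B_j)=\int_{z_j}^{y_+}2(\theta+y)(c(y)\pm2\eta)\,dy+o(1).$$
Put $D=\int_0^{y_+}\max(-f',0)\,dy$. In the two cases, respectively, we obtain
$$\theta^2-D-O(\eta)\le\log_nB_j\le f(z_j)-\eta+o(1),\tag{S4}$$
$$\log_nB_j=f(z_j)+1-f(y_+)+O(\eta).\tag{S5}$$

Call a regular state *$j$-critical*, for $j\ge1$, under the following conditions.

- **Lower bound:** $V_{j-1}\ge B_{j-1}$ and $V_j\le e^{\eta\Delta}B_j$.
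- **Upper bound:** $V_{j-1}\le B_{j-1}$, $V_j\ge e^{-\eta\Delta}B_j$, and the state has floor $\theta$.

**Proposition 5.** *There is a constant $\nu>0$ such that, uniformly over $j$ and $j$-critical states, the next value $V_j'$ satisfies*
$$\mathbb E\exp\big(\mp\nu(V_j'-V_j)\big)\le1-n^{-z_j^2/\kappa-o(1)}.$$

*Proof.* Write $u=\lambda(y)/\lambda(z_j)$ and $\psi=\psi_{c_j}(u)$. Then $V_j'-V_j=\psi_{\rm out}-\psi_{\rm in}$, where the subscripts denote the overwritten and the incoming pattern. We estimate the two terms separately, using a small constant $\gamma>0$.

*The incoming pattern.* Put $h=2\ell(\theta+z_j)(y-z_j)$. Let $\mu_j=n^{-z_j^2/\kappa+o(1)}$ be the density of $h$ at zero when $y$ has the Gaussian law in Proposition 3. Consider any subsequence with $z_j\to z$. Then $u\to e^{-h}$ locally uniformly. By Proposition 3, the true law of $h$, divided by $\mu_j$, converges on bounded intervals to $e^{-a(z)h}dh$.

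The tail $h\to+\infty$ is uniformly exponentially small, and $\psi$ is bounded. In the lower-bound case, $-\psi-\gamma|\psi|$ is positive on the tail $h\to-\infty$, so that tail can be discarded. In the upper-bound case, $|\psi|\le C/u$. For $y\le z_j$, the Gaussian density of $h$ times $|\psi|$ is then at most $C\mu_jn^{f(y)-f(z_j)}$, with $\kappa_n$ in place of $\kappa$. Since $a(y_+)<1$, the derivative $f'$ has a positive lower bound on $(-\infty,y_+]$. This tail is therefore uniformly exponentially small too. These bounds transfer to the true law by summing over unit intervals of $h$, since $|y|\le\ell$ w.o.p. Hence
$$\liminf\mu_j^{-1}\,\mathbb E\big[\mp\psi_{\rm in}-\gamma|\psi_{\rm in}|\big]\ge\int_0^\infty\big(\mp\psi_{c(z)}-\gamma|\psi_{c(z)}|\big)u^{a(z)-1}du .$$
At $\gamma=0$ the right side is positive, by Lemma 4(4) and the choice of $c$. It is lower semicontinuous in $(z,\gamma)$. By compactness, for all sufficiently small $\gamma$,
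$$\mathbb E\big[\mp\psi_{\rm in}-\gamma|\psi_{\rm in}|\big]\ge\mu_j/C.\tag{S6}$$

*The overwritten pattern.* We have $V_{j-1}=\sum_ig_{c_{j-1}}(e^\Delta u_i)$ and $c_{j-1}-c_j=O(1/\ell)$. For large $n$, Lemma 4(1, 2) gives
$$V_{j-1}=e^{c_j\Delta}V_j+\Delta\sum_iu_i\psi_i+O(\Delta^2)V_j .$$
Criticality implies $\pm(V_{j-1}-e^{(c_j\pm\eta)\Delta}V_j)\ge0$. For small $\Delta$, it follows that $\pm\sum_iu_i\psi_i\ge\eta V_j/2$. Put $\chi_i=\pm\psi_i-2\gamma|\psi_i|$. Since $\sum_iu_i|\psi_i|\le CV_j$, a small $\gamma$ gives
$$\sum_i\lambda(y_i)\chi_i\ge0.$$

Let $y^\circ$ be the depth at which $\psi$ changes sign, and put $R(y)=r(\vartheta+y)/\lambda(y)$. By log-concavity, $R$ increases if $\vartheta\le\theta$ and decreases if $\vartheta\ge\theta$. The sign of $\chi_i$ is that of $\pm(y_i-y^\circ)$. Consequently, whenever $\pm(\theta-\vartheta)\ge0$,
$$\sum_ir(\vartheta+y_i)\chi_i\ge R(y^\circ)\sum_i\lambda(y_i)\chi_i\ge0 .$$

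It remains to bound the other half of the integral (S2). In the upper-bound case, its contribution to $\sum_i\pi_i\chi_i$ is negligible because of the floor. In the lower-bound case, (S4) bounds its absolute value by
$$\sum_i\lambda(y_i)|\chi_i|\le C\lambda(z_j)B_j\le n^{-z_j^2/\kappa-\eta+o(1)}=o(\mu_j).$$
Thus $\sum_i\pi_i\chi_i\ge-o(\mu_j)$. Half of the term $2\gamma|\psi_i|$ absorbs the relative error in Proposition 3, giving
$$\mathbb E\big[\pm\psi_{\rm out}-\gamma|\psi_{\rm out}|\big]\ge-o(\mu_j).\tag{S7}$$

Finally, $Y=\pm(V_j'-V_j)$ is bounded, and (S6) and (S7) give $\mathbb EY\ge\gamma\mathbb E|Y|+\mu_j/C$. Apply $e^{-\nu Y}\le1-\nu Y+C\nu^2|Y|$ with small $\nu$. ∎

Optional stopping and a union bound over levels and starting times give two consequences, w.o.p., for runs of consecutive $j$-critical states.

- **(R1)** The quantity $\pm V_j$ never falls by $\ell^2$ during a run, including the step that ends it.
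- **(R2)** For fixed $\delta>0$, no run lasts $\tau=\lceil n^{1+y_+^2/\kappa+\delta}\rceil$ steps.

For a given level and starting time, the first failure has probability at most $e^{-\nu\ell^2}$. Since $0\le V_j\le Cn$, the second has probability at most $\exp(Cn-\tau n^{-y_+^2/\kappa-o(1)})$.

### B.2 Lower and Upper Bounds

**Proposition 6.** *Suppose $f_\theta(y_+)\le1$, $\theta'>0$ and $\theta'^2<\theta^2-D$. If $M_0(0)\ge n/3$, then w.o.p. the state has floor $\theta'$ until $M_t(y_+)$ first falls below $n/4$.*

*Proof.* Use the lower-bound construction. Initially every $V_j\ge n/C\gg B_j$, and $V_0\ge B_0$ as long as $M_t(y_+)\ge n/4$. Consider the first time that some $V_j$ falls below $B_j$. It must have crossed from $e^{\eta\Delta}B_j-C$ during a $j$-critical run. By (S4), $B_j$ is at least a positive power of $n$, so (R1) excludes this.

In particular $V_J\ge B_J$. Lemma 4(2) and (S4) give
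$$\sum_i\min\big(\lambda(y_i),\lambda(z_J)\big)\ge n^{-D-O(\eta+y_-)} .$$
The Gaussian tail estimate gives, uniformly in $y$,
$$Q(L(\theta'+y))\ge n^{\theta^2-\theta'^2-o(1)}\min\big(\lambda(y),\lambda(z_J)\big).$$
For small $y_-$ and $\eta$, the sum $\sum_iQ(L(\theta'+y_i))$ therefore exceeds a positive power of $n$. Now use $F(\theta')\le\exp(-\sum_iQ(L(\theta'+y_i)))$. ∎

**Proposition 7.** *Suppose $f_\theta(y_+)\le1$ and $a(y_+)<1$, and fix $\delta>0$. W.o.p., at every time $t\ge n^{1+y_+^2/\kappa+\delta}$ such that the state has had floor $\theta$ throughout $[0,t]$,*
$$M_t(y)\le n^{f_\theta(y)+1-f_\theta(y_+)+\delta}\qquad(0\le y\le y_+).$$

*Proof.* Use the upper-bound construction, and take $\tau$ from (R2) with $\delta/2$. Always $V_0\le B_0$. Suppose $V_{j-1}\le B_{j-1}$ from time $(j-1)\tau$ onward. By (R2), $V_j$ falls below $e^{-\eta\Delta}B_j$ at some time in $[(j-1)\tau,j\tau]$. By (S5), $B_j\ge n^{\theta^2-O(\eta)}$, so (R1) keeps $V_j$ below $B_j$ afterwards.

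All barriers thus hold after $J\tau=O(\ell\tau)$ steps. Since $M_t(z_j)\le CV_j$, the claim follows from (S5) with small $y_-$ and $\eta$. ∎

### B.3 Proof of Theorem 1

In Steps 1–3, $b$ is any number in $(1,\beta_*)$. Direct substitution, with $\theta=\theta_b$, gives
$$\theta_b>0,\qquad f_{\theta_b}(y_b)=1,\qquad 1+y_b^2/\kappa=b,\qquad a(y_b)=\sqrt{\frac{b-1}{\kappa b}}<1 .$$
The conclusions of Steps 1–4 hold w.o.p.

**Step 1: the early floor.** Consider a network whose initial contents include $n$ independent patterns, so that $M_0(0)\ge n/3$. Take $y_+$ slightly above $y_b$, and choose $\theta$ near $\theta_b$ with $f_\theta(y_+)=1$. Then $a(y_+)<1$ and $D=0$.

The count $M_t(y_+)$ decreases only when a pattern deeper than $y_+$ arrives. By Proposition 3 and Chernoff's bound, only $o(n)$ such patterns arrive in $3n^b$ steps. Proposition 6 shows that every fixed $\theta'<\theta_b$ is a floor throughout $[0,3n^b]$.

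**Step 2: few shallow patterns remain.** Apply Proposition 7 with $\theta$ and $y_+$ slightly below $\theta_b$ and $y_b$. For fixed $0\le y<y_b$ and $\delta>0$, we obtain at $t=\lfloor n^b\rfloor$
$$M_t(y)\le n^{f_{\theta_b}(y)+\delta}.\tag{S8}$$

To reach later times, we use an inclusion property analogous to [13, Lemma 1]. Give two networks the same inputs and the same random tie-breaking priorities. If one contains all the memories of the other, this remains true. Indeed, a shared memory that wins in the larger network also wins in the smaller.

For any $t\ge\lfloor n^b\rfloor$, copy our network at time $t-\lfloor n^b\rfloor$ and add $n$ units holding fresh patterns. The larger network satisfies (S8) at time $t$, and hence so does ours.

**Step 3: an upper bound on lifetimes.** Fix $\theta''>\theta'>\theta_b$ and put $\tau=\lceil n^{\theta'^2}\rceil$. By (S8), there is a small $z>0$ with $M_t(z)=o(\tau)$ for all $t\ge\lfloor n^b\rfloor$.

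In each later window of $\tau$ steps, at least $2\tau/5$ patterns with depth in $[0,z]$ arrive. All but $o(\tau)$ of them must be overwritten within the window. By Azuma's inequality, the conditional probabilities of overwriting a pattern with depth in $[0,z]$ sum to at least $\tau/3$. Splitting (S2) at $\theta'$ bounds each of these probabilities by
$$F_t(\theta')+M_t(z)n^{-\theta'^2}+o(1)=F_t(\theta')+o(1).$$
Thus $F_t(\theta')$ averages at least $1/4$ over every such window.

Fix $y\ge0$. By (S3), a pattern of depth at most $y$ that survives $n^{(\theta''+y)^2}$ further steps accumulates conditional overwrite probabilities exceeding a positive power of $n$. The probability of surviving while accumulating a total of $H$ is at most $e^{-H}$. Therefore:

> (S9) Every pattern of depth at most $y$ present at a time $t\ge\lfloor n^b\rfloor$ is overwritten within $n^{(\theta''+y)^2}$ further steps.

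**Step 4: the late floor for $\kappa<1$.** Put $\theta_*=\theta_{\beta_*}=\sqrt{1-\kappa}$. On $[0,\infty)$, the concave quadratic $f_{\theta_*}$ has its maximum, $1$, at $y_{\beta_*}$. Fix $y_+>y_{\beta_*}$. Choose $b<\beta_*$ and $\theta''>\theta_b$ so close to $\beta_*$ and $\theta_*$ that $f_{\theta''}\le1-\delta$ on $[y_+,\infty)$, for some $\delta>0$.

Choose $Y>y_+$ with $Y^2>\kappa A$. Only $o(n)$ patterns deeper than $Y$ arrive by time $n^A$. Divide $[y_+,Y]$ into finitely many short intervals $[y',y]$. Since $(\theta''+y)^2>b$, (S9) bounds all lifetimes in such an interval by $2n^{(\theta''+y)^2}$. A window of this length receives, in expectation,
$$n^{(\theta''+y)^2-y'^2/\kappa+o(1)}\le n^{1-\delta/2}$$
patterns from the interval. By Chernoff's bound, the network always holds only $o(n)$ patterns deeper than $y_+$.

Proposition 6 now applies with $\theta=\theta_*$ up to time $n^A$. As $y_+\downarrow y_{\beta_*}$, we have $D\to0$. Hence every fixed $\theta'<\theta_*$ is a floor throughout $[0,n^A]$.

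**Step 5: conclusion.** Return to $b=\min(\beta,\beta_*)$ and $t=\lfloor n^\beta\rfloor$. Statements (S8) and (S9) hold at time $t$ for this $b$. When $b=\beta_*$, this follows by approaching it from below.

If $\theta_b>0$, Steps 1 and 4 give floor $\theta_b-\delta$ throughout $[0,3n^\beta]$. By (S3), a pattern of depth at least $y$ then has overwrite probability at most $2n^{-(\theta_b-\delta+y)^2}$ per step, for fixed $y>\delta-\theta_b$.

The pattern presented at step $t$ has depth in $[-\delta,\delta]$ with probability tending to one. The preceding bound and (S9) prove part 1. When $\theta_b=0$, only (S9) is needed.

For part 2, put $y=\sqrt\alpha-\theta_b$. A pattern of depth at least $y+2\delta$ survives $n^\alpha$ steps with conditional probability $1-o(1)$. A pattern of depth at most $y-\delta$ does so with negligible probability. Proposition 3 gives $\mathbb P(y(x)\ge z)=n^{-z^2/\kappa+o(1)}$ for fixed $z>0$, and we let $\delta\to0$.

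Part 3 follows from (S8), since $f_{\theta_b}(y)<1$ for $0\le y<y_b$. ∎

## C Theoretical Analysis of Category Shares

*Proof of Theorem 2.* Condition on the incoming category $c$ and use (1) with $p=p^c$. Then $\sigma=(1+o(1))s(1-s)\sqrt d$.

For unconditioned Bernoulli vectors from any categories, the three sums defining regularity have means $O(\sqrt d)$. This is because the entries of each $e^{c'}$ are $O(d^{-1/4})$ and sum to zero. Hoeffding's inequality and the coupling again show that all states are regular w.o.p. They also give $|e^c\cdot(w-p^{c'})|\le C\ell d^{1/4}$ for every stored $w$ of category $c'$. Hence
$$-2\ell\,y(w)=\frac L\sigma\,e^c\cdot(w-p^c)=G_{cc'}-G_{cc}+o(1).$$

All depths are $O(1/\ell)$, so the winning Gaussian score is $1+o(1)$ with probability $1-o(1)$. For such $\vartheta$, we have $r(\vartheta+y_i)/r(\vartheta)=(1+o(1))e^{-2\ell y_i}$. Let $\rho$ be the current vector of category fractions. By (S2) and Proposition 3, the overwritten pattern has category $c'$ with probability $K_{cc'}\rho_{c'}/(K\rho)_c+o(1)$.

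The expected one-step change of $\rho$ is therefore $(U(\rho)+o(1))/n$, where
$$U_c(\rho)=q_c-\rho_c\sum_{c'}\frac{K_{cc'}q_{c'}}{(K\rho)_{c'}} .$$
The jumps are $O(1/n)$ and $U$ is Lipschitz on the simplex. For fixed $\tau$, Doob's and Gronwall's inequalities show that $\rho$ follows $\dot\rho=U(\rho)$ over any given $\tau n$ steps, with error $o(1)$ in probability.

The function $\tfrac12m^\top Km-\sum_cq_c\log m_c$ attains a minimum on the positive orthant, where $m_c(Km)_c=q_c$. Normalizing this minimizer gives a probability vector $m$ with $U(m)=0$.

The Jacobian of $U$ has zero column sums, and for $c''\ne c$,
$$\frac{\partial U_c}{\partial\rho_{c''}}=\rho_c\sum_{c'}\frac{q_{c'}K_{cc'}K_{c'c''}}{(K\rho)_{c'}^2}\ge\frac{\rho_c}{C}.$$
Averaged along the segment from $m$ to $\rho$, these entries are at least $m_c/(2C)$. Thus the zero-sum vector $\rho-m$ solves the forward equation of a finite Markov chain whose rates are uniformly positive. It decays exponentially, uniformly in its starting value, which also proves that $m$ is unique.

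Apply this to the last $\tau n$ steps before $t$. Letting $n\to\infty$ and then $\tau\to\infty$ completes the proof. ∎
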